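# From Cuts to Cells: A Short Proof of the Competitive Ratio of Tree Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations allow an attacker to copy a decision tree exactly. Khouna, Ferry and Vidal showed that their Tree Reconstruction Attack (TRA) has competitive ratio $(2\prod_i(s_i+1)-1)/(n+1)$, where the target has $s_i$ split levels on feature $i$ and $n$ in total. We give a short, self-contained proof. The upper bound counts the pieces of a partition. The lower bound adds one thin slab per feature and lets the oracle repeat its earlier answers. The same argument covers corner and uniformly random queries. Two separate complements show that the ratio holds against a stronger offline attacker, and that its claimed optimality among all divide-and-conquer attacks needs a restriction on the query points.

## 1 Introduction

A prediction service that explains its decisions also discloses information about its model. A counterfactual explanation is especially revealing, since a locally optimal one lies on a decision boundary. Khouna, Ferry and Vidal [1] used this fact to design TRA, which recovers any axis-parallel classifier exactly. Their main theorem [1, Proposition 3.6] determines its competitive ratio against an attacker who already knows the target.

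Their analysis has several parts. An induction on split levels bounds the query complexity, and the Karush–Kuhn–Tucker conditions maximize that bound. The exact constant comes from a nested sum for one order of discovery, which is taken to be the worst. Tightness rests on explicit thresholds and a comparison of distances in every box. A second induction, with an adaptive adversary, addresses other query points.

We make the following contributions:

- **One count for the upper bounds.** Every query either adds a piece to a partition or finishes a piece. This gives termination, correctness, the exact constant and its equality case, for every order of discovery.
- **One construction for the lower bounds.** A sufficiently thin slab leaves all earlier counterfactuals valid. This gives tightness for TRA and for every alternative query rule named in [1], with no threshold formulas or recurrences.
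- **Two complements.** We remove the assumption that the offline attacker pays for every leaf. We also show that the divide-and-conquer lower bound [1, Proposition 3.7] is false for unrestricted query rules.

Appendix A contains the whole proof of the main theorem. It does not depend on the complements, which are proved in Appendix B.

## 2 Offline Attackers and Competitive Analysis

Competitive analysis [2] compares an algorithm that discovers its input gradually with one that knows it in advance. In model extraction, the informed attacker must still confirm the target through queries.

**Paying for leaves.** The proof in [1] charges this attacker one query per leaf of the target tree $f$. We use the same accounting, and write $Q^f_{\rm opt}$ for the number of leaves.

**Paying for a certificate.** One may instead allow any set of queries whose answers determine the function $f$ among all decision trees. Write $Q^f_{\rm cert}$ for the least size of such a set. Querying each leaf gives $Q^f_{\rm cert}\le Q^f_{\rm opt}$, and the inequality can be strict. For continuous features, we will show that both costs lead to the same ratio.

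## 3 Method

### 3.1 Problem Statement

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, where each factor is $[0,1]$ or a finite set of reals. The target $f$ is a decision tree with any number of classes. Its tests have the form $z_i\le t$, with $t$ strictly between the extremes of $\mathcal X_i$. Tree ensembles are included, since testing all their thresholds gives an equivalent tree.

A pair $(i,t)$ occurring in a test is a *level*. The *profile* $s=(s_1,\dots,s_m)$ counts the levels of each feature. Put

$$n=|s|=\sum_i s_i,\qquad P(s)=\prod_i(s_i+1),\qquad C(s)=\frac{2P(s)-1}{|s|+1}.$$

The levels divide $\mathcal X$ into a grid of at most $P(s)$ nonempty *cells*, and exactly $P(s)$ when $\mathcal X=[0,1]^m$. The target is constant on each cell.

**Definition 3.1.** A *query* consists of an axis-parallel box $\mathcal E$ and a point $x\in\mathcal E$. The oracle returns $f(x)$. It also returns "none" if $f$ is constant on $\mathcal E$, and otherwise a *counterfactual*: a point $x'\in\mathcal E$ with $f(x')\ne f(x)$. This point is *locally optimal*, meaning that no sufficiently small move of $x'$ within $\mathcal E$ yields a counterfactual closer to $x$.

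Three conventions make this precise.

- The distance is a strictly increasing function of each $|x_i-x_i'|$, as is $\ell_p$ for $1\le p<\infty$. Some such condition is implicit in [1]: under the discrete metric, every counterfactual is locally optimal and TRA need not stop.
- On a finite feature, a small move is a step to an adjacent value.
- The side $z_i>t$ of a continuous test is open. Its endpoint is reported as $t^+$, a value infinitesimally above $t$. This is the limit of the tie-handling rule in [1, Appendix B].

**Definition 3.2.** The *competitive ratio* of an attack at profile $s$ is the supremum of $Q/Q^f_{\rm opt}$ over targets with that profile and valid oracles. Here $Q$ is the number of queries, or its expectation if the attack is randomized.

### 3.2 Analysis of the Tree Reconstruction Attack

**Algorithm Overview.** TRA [1] maintains a partition of $\mathcal X$ into boxes, initially $\{\mathcal X\}$. While some box $\mathcal E$ is not final, it queries $\mathcal E$ at its center $x$.

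1. If the answer is "none", then $\mathcal E$ becomes *final* and receives the label $f(x)$.
2. If the answer is $x'$, then TRA takes in turn each feature $i$ with $x'_i\ne x_i$. It cuts the piece containing $x'$ in two along feature $i$, immediately beside $x'_i$ on the side facing $x$.

A *query rule* may replace the center by another point that depends on the box, or by an independent random point of the box. A *run* is an execution with any choice of query points.

Call a level *active* in a box if it separates two adjacent cells of that box with different labels.

**Lemma 3.3.** *Every cut follows a level that is active in the box being cut. In particular, all boxes of a run are unions of cells.*

Call a run *full* if every counterfactual changes exactly one coordinate and every final box is a single cell.

**Proposition 3.4.** *Every run recovers $f$ exactly, using at most $2P(s)-1$ queries. On $[0,1]^m$, equality holds if and only if the run is full.*

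**Theorem 3.5** (Khouna, Ferry and Vidal). *For every profile $s$, the competitive ratio of TRA is*

$$C(s)=\frac{2\prod_{i=1}^m(s_i+1)-1}{n+1}\ \le\ \frac{2(1+n/m)^m-1}{n+1}.$$

*It is attained on $[0,1]^m$, even with globally closest counterfactuals in $\ell_p$.*

The proofs are in Appendix A. Once Proposition 3.4 is known, the only remaining task is to find a tree with $n+1$ leaves that has a full run.

**Illustrative Example.** On $[0,1]^2$, use label $1$ when $z_1>0.7$ and label $0$ otherwise. The first query cuts the square into two columns. Now give label $2$ to the slab $z_2>0.9$. The slab is too far from the center to affect the first answer, so TRA must discover it once in each column. It spends seven queries on a tree with three leaves. The general construction repeats this step for each feature.

**Query Selection Analysis.** The construction only needs room for a slab that the queries miss.

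**Proposition 3.6.** *Suppose that, for each feature $k$, a query rule on $[0,1]^m$ avoids one of the faces $z_k=0$ and $z_k=1$ (almost surely, if it is random). Then its competitive ratio is $C(s)$ for every $s$.*

This covers the center, any fixed corner and a uniformly random point, which are the rules named in [1]. It also covers every rule that picks interior points. Proposition 3.7 of [1] asserts the same lower bound for all ways of choosing the query point, but some hypothesis is necessary.

**Proposition 3.7.** *On $[0,1]^3$, query $\mathbf 0=(0,0,0)$ if the box contains it, otherwise $\mathbf 1=(1,1,1)$ if the box contains it, and otherwise the center. At profile $s=(1,1,1)$, this rule has ratio at most $7/2$, whereas $C(s)=15/4$. This holds for both offline costs of Section 2.*

**Offline Cost Analysis.** The bound $Q^f_{\rm opt}\ge n+1$ does not extend to certificates, even if every level is needed. Rescale the square to $[0,5]^2$ and let $f$ be the indicator of $(1,3]^2\cup(2,4]^2$. All $n=8$ levels are active. Yet eight queries certify $f$: the two squares, the four border strips, and the two remaining unit squares. The theorem nevertheless holds for certificates.

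**Proposition 3.8.** *On $[0,1]^m$, every run satisfies $Q\le C(s)\,Q^f_{\rm cert}$. Hence Theorem 3.5 and Proposition 3.6 hold there with $Q^f_{\rm cert}$ in place of $Q^f_{\rm opt}$.*

Continuous features are needed for this strengthening. With one binary feature and two classes, a single query certifies $f(z)=z$, while TRA uses three.

## 4 Related Works

Tramèr et al. [3] extract decision trees from responses that identify leaves. Aïvodji et al. [4] train surrogate models on counterfactuals. The closest work is [1], to which the attack, the framework and Theorem 3.5 are due. Our hard instance also has the shape of theirs: a single branch that tests features in reverse order, with later features placed farther from the query. Our contribution is its analysis through full runs and repeated answers. We are not aware of another proof of the theorem; see [5] for a recent survey.

Other query bounds concern different models. Mansouri et al. [6] study learning from closest contrastive examples, and handle open boundaries by a similar limiting convention. Otto et al. [7] extract linear classifiers from counterfactuals. Black et al. [8] learn box partitions from label queries.

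Our count is the familiar fact that a rooted tree with $L$ leaves and no unary node has at most $2L-1$ nodes. The proof of Proposition 3.7 uses the fooling-set method of communication complexity [9]. On the Boolean cube, Tarsi's lemma [10] says that a minimal cover by subcubes has more members than the number of variables it mentions. The two-square example shows that the analogue for thresholds fails, which is why Proposition 3.8 needs its own argument. None of these results is assumed below.

## 5 Conclusions and Discussion

The competitive ratio of TRA follows from two observations. The attack never cuts through a cell, and thin slabs force it to separate all cells one cut at a time. The ratio is the same for the usual query rules and, with continuous features, against optimal certificates.

Querying opposite corners can give a strictly smaller ratio. We leave open the best ratio for attacks that choose query points freely and share information between boxes.

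## A Proofs

**Proof of Lemma 3.3.** Suppose $x_i'\ne x_i$. A small move of $x'_i$ toward $x_i$ reduces the distance to $x$. By local optimality, it produces a point $x''$ with $f(x'')=f(x)\ne f(x')$. Thus $x'$ and $x''$ lie in adjacent cells with different labels, and the cut follows the level between them. Both points lie in the piece being cut, because earlier cuts of the same query concern other features. ∎

**Proof of Proposition 3.4.** By Lemma 3.3, the partition never has more than $P(s)$ pieces. It starts with one piece. Each counterfactual adds one piece per changed coordinate, and each answer "none" makes one piece final, with the correct label. The run therefore stops and recovers $f$. If it ends with $L$ pieces, then

$$Q\le (L-1)+L\le 2P(s)-1.\tag{1}$$

The first inequality is tight exactly when every counterfactual changes one coordinate. On $[0,1]^m$, the second is tight exactly when every final box is a cell. ∎

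**Proof of Theorem 3.5.**

*Upper bound.* A tree with $n$ levels has at least $n$ tests, hence at least $n+1$ leaves. By (1), the ratio is at most $C(s)$. The AM–GM inequality gives $P(s)\le(1+n/m)^m$.

*Lower bound.* We build trees $f_0,\dots,f_m$ on $[0,1]^m$, each with a full run. The tree $f_k$ has profile $(s_1,\dots,s_k,0,\dots,0)$, has $1+s_1+\dots+s_k$ leaves, and uses labels in $\{0,\dots,k\}$.

Start with $f_0\equiv0$. If $s_k=0$, put $f_k=f_{k-1}$. Otherwise, take $0<\delta<1/2$ and divide the slab $z_k>1-\delta$ into $s_k$ layers along feature $k$. Label them $k,0,k,0,\dots$ in order of increasing $z_k$, and keep $f_{k-1}$ outside the slab. A tree for $f_k$ peels off the layers from the top and then continues as $f_{k-1}$. This adds $s_k$ levels and $s_k$ leaves.

The full run on $f_{k-1}$ never cuts feature $k$. So each of its counterfactuals has $x'_k=x_k=1/2$, away from the slab, and remains a valid answer for $f_k$. Let the oracle repeat these counterfactuals. They divide the cube into the cells of $f_{k-1}$.

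On each such cell, $f_k$ depends only on $z_k$ and changes label at every new level. Hence every piece containing more than one cell of $f_k$ gets cut. By Lemma 3.3, the counterfactual that cuts it changes only feature $k$. The run on $f_k$ is therefore full.

Thus $f_m$ has $n+1$ leaves and costs TRA $2P(s)-1$ queries.

*Globally closest answers.* Choose each new counterfactual to be closest in $\ell_p$. Each repeated one moves a center along one axis to a level inside its box, a distance less than $1/2$. There are finitely many, so for small $\delta$ all these distances are less than $1/2-\delta$, the distance to the slab. The repeated answers then remain closest. ∎

**Proof of Proposition 3.6.** The upper bound did not use the center. For the lower bound, place the $k$-th slab along the avoided face. Let $\rho>0$ be the least distance from that face to a query point of the run on $f_{k-1}$, and take $\delta<\rho$. Since $x'_k=x_k$, the old counterfactuals remain valid, and the construction proceeds as before.

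For a random rule, fix $\eta>0$. As $\rho>0$ almost surely, some fixed $\delta$ satisfies $\Pr(\rho>\delta)\ge1-\eta$. Let the oracle for $f_k$ repeat the counterfactual for $f_{k-1}$ whenever it is still valid. Couple the two runs by using the same random point in each box they share. The run on $f_k$ is then full whenever the run on $f_{k-1}$ is full and $\rho>\delta$. So the run on $f_m$ is full with probability at least $1-m\eta$, and the ratio is at least $(1-m\eta)C(s)$. Let $\eta\to0$. ∎

## B Proofs of the Complements

**Proof of Proposition 3.8.** Take a smallest certificate. Every cell meets one of its boxes answered "none". Otherwise, we could relabel a tiny box inside that cell, away from the finitely many query points and counterfactuals, without invalidating any answer.

Enlarge each box answered "none" to the union of the cells it meets. This gives a cover $\mathcal B$ of the cube by at most $Q^f_{\rm cert}$ boxes, on each of which $f$ is constant.

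View the run as a binary tree of individual cuts. We claim that every box $\mathcal E$ of this tree has a vector $r$ of nonnegative integers such that:

- (a) $\mathcal E$ contains at most $P(r)$ final boxes;
- (b) for each $i$, at least $r_i$ levels of feature $i$ are active in $\mathcal E$;
- (c) at least $|r|+1$ members of $\mathcal B$ meet $\mathcal E$.

For a final box, take $r=0$. Otherwise, $\mathcal E$ is cut along some feature $i$ into $\mathcal E'$ and $\mathcal E''$, which have vectors $r'$ and $r''$ by induction. Name the halves so that $\prod_{j\ne i}(r'_j+1)\ge\prod_{j\ne i}(r''_j+1)$. Obtain $r$ from $r'$ by adding $r''_i+1$ to coordinate $i$.

Then $P(r)\ge P(r')+P(r'')$, which gives (a). Levels active in either half are active in $\mathcal E$, and so is the cut, by Lemma 3.3. On feature $i$ these levels are all distinct, which gives (b).

For (c), consider the cut together with $r_i''$ levels of feature $i$ active in $\mathcal E''$. Each of them separates two adjacent cells of $\mathcal E$ with different labels. Choose a member of $\mathcal B$ containing the cell on the side away from $\mathcal E'$. This member cannot cross the level, since it would then contain both cells. Its face toward $\mathcal E'$ therefore lies on that level. So the $r_i''+1$ chosen members are distinct and miss $\mathcal E'$. Together with $|r'|+1$ members meeting $\mathcal E'$, they give (c).

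Apply the claim to the whole cube. By (b), $r\le s$ coordinatewise. By (1), (a) and (c),

$$Q\le 2P(r)-1=C(r)\,(|r|+1)\le C(r)\,Q^f_{\rm cert}.\tag{2}$$

Raising $r_i$ by one multiplies the numerator of $C(r)$ by more than $1+1/(r_i+1)$. It multiplies the denominator by $1+1/(|r|+1)$, which is no larger. Hence $C(r)\le C(s)$. The lower bounds carry over because $Q^f_{\rm cert}\le Q^f_{\rm opt}$. ∎

**Proof of Proposition 3.7.** Each of the eight cells contains exactly one corner of the cube. By Proposition 3.4, a run uses at most 15 queries.

Suppose it uses 15, so that it is full. The piece containing $\mathbf 0$ is cut once along each feature, each time by a query at $\mathbf 0$ whose counterfactual changes only that feature. So $\mathbf 0$ differs in label from its three neighboring corners $e_1,e_2,e_3$. After the first cut, the piece containing $\mathbf 1$ is cut twice more, by queries at $\mathbf 1$. So $\mathbf 1$ differs in label from at least two of its three neighbors.

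Consider the five corners $\mathbf 0,e_1,e_2,e_3,\mathbf 1$. A box containing two of the first four contains $\mathbf 0$ and some $e_i$. A box containing $\mathbf 1$ and another of the five contains at least two neighbors of $\mathbf 1$. In either case, $f$ is not constant on the box. Thus every cover by boxes on which $f$ is constant has at least five members. The leaves form such a cover, and so does the family $\mathcal B$ above. Both offline costs are therefore at least 5, and the ratio is at most 3.

Now suppose the run uses at most 14 queries. If the offline cost is at least 4, as $Q^f_{\rm opt}$ always is, the ratio is at most $7/2$. If $Q^f_{\rm cert}\le3$, then the vector $r$ in (2) has $|r|\le2$, and the ratio is at most $C(r)\le7/3$. ∎
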